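\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Share}{\textsc{Share}}
\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\begin{document}

\title{All-to-all Communication without Alarms\\ in Anonymous Dynamic Congested Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof that all-to-all communication can be solved deterministically in polynomial time by an unknown number $n$ of anonymous nodes with $O(\log n)$-bit inputs, messages and working memory. Links are undirected and change adversarially. The nodes know the number $\ell\ge1$ of distinguished nodes, a constant $\cT$ such that the links of any $\cT$ consecutive rounds form a connected graph, and a lower bound $\iota\ge0$ on the isoperimetric numbers of these graphs. For $n'$ different input messages, our algorithm takes $O(n'\min\{n^3,n^2/\iota^2\}\log n)$ rounds. The proof rests on one induction, which shows that after a single averaging pass with size estimate $k$, every node can read $\min\{n,k\}$ from its own potential.

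This implies the time bound stated by Kowalski and Mosteiro (2022), with their parameter $\epsilon>0$, if $\cT\ge2$, or if the isoperimetric number is unknown, or if $\ell n'\le n^{1+2\epsilon}$. In the remaining range we do not obtain their formula in general. There, however, their algorithm is asymptotically no faster than ours, so their statement itself fails wherever we miss it.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In one round of the Congested Clique~\cite{LPPP}, each of $n$ nodes delivers $O(\log n)$ bits to all the others. How long does such an exchange take if the nodes have no names, little memory and no bound on $n$, and an adversary rearranges the links in every round? Kowalski and Mosteiro~\cite{KM} call these networks Anonymous Dynamic Congested Systems (ADCS), and the task \textsc{All-to-all Communication}. They assume a known number $\ell\ge1$ of distinguished nodes and a known constant $\cT$ that limits disconnection. Their main result~\cite[Theorem~2]{KM} states that, for any constant $\epsilon>0$, their algorithm solves the task in
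\begin{equation}
\label{eq:KM}
O\left(\frac{n^{1+2\cT(1+\epsilon)}}{\ell\, i_{\min}^2}\log n\log\frac n\ell+\frac{n'}{\ln(1+i_{\min})}\log^2n\right)
\end{equation}
rounds.\footnote{The factor $\log(n/\ell)$ counts the size estimates tried, so we read it as being at least $1$. All references to~\cite{KM} are to the version of February 2022.} Here $n'$ is the number of different input messages, and $i_{\min}$ is the minimum isoperimetric number of the network, to be replaced by $2/n$ if the nodes do not know it.

Most of their proof deals with one difficulty: all nodes must agree on whether an estimate $k$ of $n$ is right. In~\cite{KM}, and also in the recent simpler algorithms~\cite{BEF,CDM}, some nodes notice that $k$ is too small and broadcast an alarm. One then has to show that an alarm is raised, that it reaches everybody although $n$ is unknown, and that a good estimate raises none.

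\parhead{Our Contributions and Approach}
We show that no alarm is needed. Let the nodes average one unit of potential with weights chosen for the estimate $k$, and let any node with too many neighbors discard its potential. After a time that does not depend on $n$,
\begin{center}
\emph{every potential is at most $1/\min\{n,k\}$, up to a negligible error}
\end{center}
(Lemma~\ref{lem:main}). This one inequality does all the work. If $n>k$, it tells each node directly that the estimate is too small. If $n\le k$, almost no potential is lost, so the inequality forces every potential to be close to $1/n$. This gives $n$, the multiplicity of any message, and a bound on the broadcast time. Since the inequality is an upper bound, rounding potentials down does not affect its proof. The proof is an induction in the style of Lov\'asz and Simonovits~\cite{LS}. We give it in full and use no outside result.

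With a known lower bound $\iota\ge0$ on $i_{\min}$, the resulting algorithm takes $O(n'\min\{n^3,n^2/\iota^2\}\log n)$ rounds (Theorem~\ref{thm:main}; see also Table~\ref{tab:results}). This is within~\eqref{eq:KM} if $\cT\ge2$, or if $i_{\min}$ is unknown, or if $\ell n'\le n^{1+2\epsilon}$ (Corollary~\ref{cor:KM}).

In the remaining range, where $\cT=1$, $i_{\min}$ is known and $\ell n'>n^{1+2\epsilon}$, our bound can exceed~\eqref{eq:KM}, and we do not claim that formula. But the theorem of~\cite{KM} needs a correction there, because its proof charges only once for a subroutine that is called $n'$ times. For $\cT=1$ their algorithm always takes $\Omega(n'n^2\log n/i_{\min}^2)$ rounds (Observation~\ref{obs:KM}). Thus we obtain~\eqref{eq:KM} in every case in which the theorem of~\cite{KM} is true as stated.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{c|c|c|c|c|c}
Ref & Task & $\ell$ & Memory & Uses expansion & Rounds\\
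\hline
this work & all-to-all & any & $O(\log n)$ & yes & $O(n'\min\{n^3,n^2/\iota^2\}\log n)$\\
\cite{KM} & all-to-all & any & $O(\log n)$ & yes & \eqref{eq:KM}, but see Observation~\ref{obs:KM}\\
\cite{BEF} & computing $n$ & $1$ & $O(\log n)$ & no & $O(n^3\log n)$\\
\cite{DVcong} & all-to-all & $1$ & polynomial & no & $O(n^3)$\\
\cite{CDM} & all-to-all & any & not limited & no & $O(n^3)$, stated for $\cT=1$
\end{tabular}
\caption{Deterministic terminating algorithms with $O(\log n)$-bit messages, for unknown $n$, known $\ell\ge1$ and known constant $\cT$. Memory is working memory, in bits.}
\label{tab:results}
\end{table}

\parhead{Roadmap}
Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:prel} explains the correction to~\eqref{eq:KM} and records the expansion property that we need. Section~\ref{sec:a2a} gives the algorithm and the main theorem. Its only subroutine is analyzed in Section~\ref{sec:count}.

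\section{Related Work}
\label{sec:rel}

Kuhn, Lynch and Oshman~\cite{KLO} studied counting and dissemination in adversarial dynamic networks with identifiers. Without identifiers, the first polynomial counting algorithm was \textsc{Methodical Counting}~\cite{KMcount}, which~\cite{KM} adapts to logarithmic messages and memory. From these two papers we take the sharing of potential with weights that depend on an estimate. We also follow the plan of~\cite{KM}: find $n$, and then discover and count the messages one at a time. Discovering them by flooding minima is standard; see, for example,~\cite{KLO,CDM}.

The closest work, and the simplest earlier analysis that we know, is by Berenbrink et al.~\cite{BEF}. It computes $n$ with one leader and does not consider expansion. For $\cT=1$, our update rule is theirs, applied to what they call the shortfall of a node. They observed that resets can increase the total shortfall but never the sum of the $2k$ largest shortfalls. The first step of our induction, which removes the reset nodes from a set and bounds the remaining coefficients, appears in their proof of this fact. Their analysis continues with an alarm broadcast, a convergence theorem imported from~\cite{NOOT}, and a comparison of the rounded process with an unrounded one. Lemma~\ref{lem:main} takes the place of their invariant and of these three steps, and it also covers any $\ell$ and the dependence on $i_{\min}$.

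Castronuovo, Dennunzio and Margara~\cite{CDM} compute an upper bound on $n$ for any known $\ell$, even with one-bit messages. For a large enough estimate, they prove convergence through concave bounds on the sums of the largest values. Small estimates are handled by a separate argument and an alarm. History trees~\cite{DVlin,DVcong} give a different approach that uses polynomial memory. We borrow from~\cite{DVcong} the device of repeating a message for $\cT$ rounds, so that these rounds act as one.

The curve $F_t$ in Section~\ref{sec:count}, the two-point inequality~\eqref{eq:two}, and the square-root bound on the curve come from the analysis of Markov chains by Lov\'asz and Simonovits~\cite{LS}. Restricting the curve to small sets is familiar from local graph partitioning~\cite{KL}. Our addition is that this argument, cut off at $\min\{n,k\}$, survives resets and unbounded degrees, and therefore lets every node test an estimate by itself.

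\section{Problem and Model}
\label{sec:model}

We use the model of~\cite{KM}. An ADCS has a set $V$ of $n\ge2$ nodes without identifiers, which start together and run the same deterministic algorithm. Exactly $\ell$ of them, with $1\le\ell<n$, are flagged as \emph{supervisors}. In each synchronous round an adversary chooses a simple undirected graph on $V$. Each node sends one message, the same to all its neighbors, and only then receives theirs. Messages and working memory are limited to $O(\log n)$ bits. Received messages can be read one at a time, and results are written to an external memory, which we never read.

Each node holds an \emph{input message} of $O(\log n)$ bits. To solve \textsc{All-to-all Communication}, every node must output each of the $n'$ different input messages with the number of nodes that hold it, and then stop.

We cut time into consecutive \emph{blocks} of $\cT\in O(1)$ rounds. The \emph{union graph} of a block contains every link that is present in some round of the block. We assume that every union graph is connected, which follows from $\cT$-connectivity as defined in~\cite{KM}. The number $i_{\min}$ is the minimum of $|\partial S|/|S|$ over all union graphs and all sets $S$ with $1\le|S|\le n/2$, where $\partial S$ is the set of links leaving $S$. Note that $2/n\le i_{\min}\le n-1$.

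The nodes do not know $n$. They know $\ell$, $\cT$ and a rational number $\iota$ of $O(\log n)$ bits with $0\le\iota\le i_{\min}$. If $i_{\min}$ is known we take $\iota=i_{\min}$. If it is unknown we take $\iota=0$, with the convention $1/0=\infty$.

\section{Preliminaries}
\label{sec:prel}

\subsection{A Limitation of the Stated Bound}

The following observation serves only for the comparison with~\cite{KM}.

\begin{observation}
\label{obs:KM}
For $\cT=1$, the algorithm of~\cite{KM} needs at least $48\,n'n^2\ln n/i_{\min}^2$ rounds to output all input messages. For $\epsilon<1/2$, this is not always within~\eqref{eq:KM}.
\end{observation}

\begin{proof}
That algorithm calls its procedure \textsc{Multiplicity} once for each different message. By the parameters in~\cite[Theorem~3]{KM}, a call lasts at least $12\ln n/\phi_{\min}^2$ rounds, where $\phi_{\min}$ is the minimum conductance of the sharing matrices. For $\cT=1$ these matrices give every link the same weight, at most $1/(2n)$. Hence $\phi_{\min}\le i_{\min}/(2n)$, and the lower bound follows.

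Now take a static star with $\ell=n/2$ and $n'=n$. Then $i_{\min}=1$, so the algorithm takes $\Omega(n^3\log n)$ rounds, whereas~\eqref{eq:KM} is $O(n^{2+2\epsilon}\log n)$.
\end{proof}

The omitted factor $n'$ is present in the later account of~\cite[Table~1]{CDM}, which lists the running time of Kowalski and Mosteiro, for $\cT=1$ and unknown $i_{\min}$, as $\widetilde O((n'+n/\ell)\,n^{4+2\epsilon})$.

\subsection{Expansion in a Block}

Fix a block. For disjoint $A,B\subseteq V$, let $e(A,B)$ be the number of links between $A$ and $B$, each counted once for every round of the block in which it is present. Then $e(A,B)\le\cT|A||B|$. The union graph is connected and has isoperimetric number at least $\iota$, so
\begin{equation}
\label{eq:cut}
e(S,V\setminus S)\ \ge\ \max\bigl\{1,\ \iota\min\{|S|,n-|S|\}\bigr\}\qquad\text{for all }\emptyset\ne S\subsetneq V.
\end{equation}

\section{All-to-all Communication}
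\label{sec:a2a}

To an integer estimate $k\ge\max\{2,\iota\}$ we attach the parameters
\begin{equation}
\label{eq:par}
d=\cT k,\qquad
\tau=\bigl\lceil12\min\{dk^2,\ d^2/\iota^2\}\bigr\rceil,\qquad
R=5\tau\lceil\log_2k\rceil,\qquad
M=k^5R.
\end{equation}
The subroutine $\Share(k,\mathit{marked})$ of Section~\ref{sec:count} lasts exactly $R$ blocks and returns a number $y$ at each node. Theorem~\ref{thm:share} shows that, if $m\ge1$ nodes are marked, then at every node:
\begin{enumerate}
\item[(i)] among $1,\frac12,\dots,\frac1k$, the unique number nearest to $y/m$ is $1/\min\{n,k\}$;
\item[(ii)] if $n\le k$, then $|ny-m|<1/2$.
\end{enumerate}
Algorithm~\ref{alg:a2a} uses (i) with $m=\ell$ to find $n$, and then uses (ii) to find multiplicities. Messages are ordered by length and then lexicographically, and $\infty$ is a symbol larger than all of them.

\begin{algorithm}[htbp]
\caption{\textsc{All-to-all Communication} at a node with input message $w$.}
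\label{alg:a2a}
\DontPrintSemicolon
$k\gets\lceil\iota\rceil+1$\;
\Repeat{$\hat n<k$}{
  $k\gets2k$\;
  $y\gets\Share(k,\text{this node is a supervisor})$\;
  $\hat n\gets$ the $j\in\{1,\dots,k\}$ that minimizes $|y/\ell-1/j|$\;
}
\While{true}{
  $z\gets w$\;
  in each round of the next $R$ blocks, send $z$ and set $z$ to the minimum of $z$ and the values received\label{line:flood}\;
  \lIf{$z=\infty$}{stop}
  $y\gets\Share(k,\ w=z)$\;
  output $z$ and the integer nearest to $\hat ny$\;
  \lIf{$w=z$}{$w\gets\infty$}
}
\end{algorithm}

\subsection{Analysis of \textsc{All-to-all Communication}}

\begin{lemma}
\label{lem:flood}
If $n\le k$ and all nodes execute Line~\ref{line:flood} of Algorithm~\ref{alg:a2a} together, then each ends it with the smallest of the initial values $z$.
\end{lemma}

\begin{proof}
Let $u$ be a node holding the smallest value. Imagine running \Share{} (Algorithm~\ref{alg:share}) on the graphs of the same $R$ blocks, with only $u$ marked. A zero potential can become positive only when a positive potential is received. Hence, by induction on the blocks, every node with positive potential in the imagined run has the value of $u$ in the real one. By Theorem~\ref{thm:share}(ii), all final potentials are positive.
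\end{proof}

\begin{theorem}
\label{thm:main}
Consider an ADCS of $n\ge2$ nodes that know the connectivity parameter $\cT\in O(1)$, the number $\ell\ge1$ of supervisors, and a lower bound $\iota\ge0$ on $i_{\min}$. Algorithm~\ref{alg:a2a} solves \textsc{All-to-all Communication} with $O(\log n)$-bit messages and working memory. All nodes stop together after
\[
O\left(n'\min\left\{n^3,\frac{n^2}{\iota^2}\right\}\log n\right)\text{ rounds,}
\]
where $n'$ is the number of different input messages.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:share}(i), each iteration of the first loop gives $\hat n=\min\{n,k\}$ at every node. So all nodes leave this loop together, at the first estimate $k>n$, with $\hat n=n$. The first estimate tried is $2\lceil\iota\rceil+2\le2n$ and estimates double, so the last one is also at most $2n$.

By Lemma~\ref{lem:flood}, each iteration of the second loop gives all nodes the smallest input message not yet output, or $\infty$ if none is left. In the former case exactly the holders of that message are marked, and by Theorem~\ref{thm:share}(ii) every node outputs their number.

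For the running time, let $h(k)=\min\{k^3,k^2/\iota^2\}$. Every estimate has $h(k)\ge1$, so $R$ blocks take $O(h(k)\log n)$ rounds. Since $4h(k)\le h(2k)\le8h(k)$, the first loop takes $O(h(n)\log n)$ rounds in total. The second takes $(2n'+1)R$ blocks, that is, $O(n'h(n)\log n)$ rounds.

Finally, the parameters~\eqref{eq:par} are polynomial in $n$, and potentials are integers in $[0,M]$. Of the values that it receives, a node keeps only the minimum, or the number and the sum. It finds $\hat n$ by scanning $j=1,\dots,k$ in exact arithmetic. Thus $O(\log n)$ bits suffice throughout.
\end{proof}

\begin{corollary}
\label{cor:KM}
Under the assumptions of Theorem~\ref{thm:main}, for any constant $\epsilon>0$, Algorithm~\ref{alg:a2a} runs within the bound~\eqref{eq:KM} in each of the following cases:
\begin{enumerate}
\item[(a)] $i_{\min}$ is unknown, and is replaced by $2/n$ in~\eqref{eq:KM};
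\item[(b)] $i_{\min}$ is known, and $\cT\ge2$ or $\ell n'\le n^{1+2\epsilon}$;
\item[(c)] $i_{\min}$ is known, $\cT=1$, and the instances come from any family that the algorithm of~\cite{KM} solves within~\eqref{eq:KM}.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (a) we take $O(n^4\log n)$ rounds, and the first term of~\eqref{eq:KM} is $\Omega(n^4\log n)$ because $\ell<n$. If $i_{\min}$ is known, we take $O(n'n^2\log n/i_{\min}^2)$ rounds. This is within the first term of~\eqref{eq:KM} whenever $\ell n'\le n^{2\cT(1+\epsilon)-1}$, which gives (b) because $\ell n'\le n^2$. Case (c) follows from Observation~\ref{obs:KM}.
\end{proof}

\section{Counting Nodes and Copies of an Input Message}
\label{sec:count}

Algorithm~\ref{alg:share} updates the potential $\Phi$ of each node once per block. A node that receives more than $d$ values in the block \emph{resets} its potential to zero. It tells nobody, and it takes part in the next block as usual. Any other node takes a convex combination of its own potential and the received ones, and rounds it down. Potentials therefore remain integers in $[0,M]$.

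\begin{algorithm}[htbp]
\caption{$\Share(k,\mathit{marked})$ at each node, with $d$, $R$ and $M$ as in~\eqref{eq:par}.}
\label{alg:share}
\DontPrintSemicolon
\leIf{$\mathit{marked}$}{$\Phi\gets M$}{$\Phi\gets0$}
\For{each of the next $R$ blocks}{
  send $\Phi$ in every round of the block\;
  let $\Phi_1,\dots,\Phi_q$ be all values received in the block, with repetitions\;
  \leIf{$q\le d$}{$\Phi\gets\bigl\lfloor\Phi+\frac1{2d}\sum_{j=1}^q(\Phi_j-\Phi)\bigr\rfloor$}{$\Phi\gets0$}
}
\Return{$\Phi/M$}\;
\end{algorithm}

\subsection{Analysis of \Share}

Suppose that all nodes start \Share{} in the same block with the same $k\ge\max\{2,\iota\}$, and that $m\ge1$ of them are marked. Let $x_t(v)$ be the potential of $v$ after $t$ blocks, divided by $mM$. Write $x_t(S)=\sum_{v\in S}x_t(v)$, so that $x_0(V)=1$. Put $\kappa=\min\{n,k\}\ge2$.

\begin{lemma}
\label{lem:main}
For every node $v$ and every $0\le t\le R$, we have $x_t(v)\le1/\kappa+e^{-t/\tau}$.
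\end{lemma}

\begin{proof}
For real $s\in[0,n]$, let
\[
F_t(s)=\max\Bigl\{\sum_{v}c_vx_t(v)\ :\ c\in[0,1]^V,\ \sum_vc_v=s\Bigr\}.
\]
At an integer $s$, this is the sum of the $s$ largest values $x_t(v)$. The function $F_t$ is concave, and it is linear between consecutive integers. For $s\in[0,\kappa]$, let
\[
U_t(s)=\min\Bigl\{1,\ \frac s\kappa+e^{-t/\tau}\sqrt{\min\{s,\kappa-s\}}\Bigr\}.
\]
The function $U_t$ is concave and attains its maximum at $\kappa$, so it is nondecreasing. We prove by induction on $t$ that
\[
F_t(s)\le U_t(s)\qquad\text{for }s=0,1,\dots,\kappa.
\]
The lemma follows by taking $s=1$. For $t=0$, both sides vanish at $s=0$, and $F_0(s)\le1=U_0(s)$ for $s=1,\dots,\kappa$.

For the inductive step, we must show that $x_{t+1}(S)\le U_{t+1}(|S|)$ whenever $|S|\le\kappa$. A node that resets in block $t+1$ contributes nothing to the left side, and $U_{t+1}$ is nondecreasing. So we may assume that no node of $S$ resets in this block. Put $s=|S|$ and $r=\min\{s,\kappa-s\}$. Counting the links of block $t+1$, define
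\[
a_v=\frac{e(\{v\},V\setminus S)}d\quad\text{for }v\in S,
\qquad
a_v=\frac{e(\{v\},S)}d\quad\text{for }v\notin S.
\]
All $a_v$ lie in $[0,1]$. For $v\in S$ this is because $v$ does not reset. For $v\notin S$ it is because $e(\{v\},S)\le\cT s\le d$, however many neighbors $v$ has. On each side of the cut, the $a_v$ add up to $\mu=e(S,V\setminus S)/d$.

Sum the update rule over $S$ and drop the rounding. The links inside $S$ cancel, which leaves
\begin{align}
x_{t+1}(S)
&\le x_t(S)-\frac12\sum_{v\in S}a_vx_t(v)+\frac12\sum_{v\notin S}a_vx_t(v)\notag\\
&=\frac12\sum_{v\in S}(1-a_v)x_t(v)+\frac12\Bigl(x_t(S)+\sum_{v\notin S}a_vx_t(v)\Bigr)
\ \le\ \frac{F_t(s-\mu)+F_t(s+\mu)}2.\label{eq:two}
\end{align}
Since $F_t$ is concave, this bound remains true if $\mu$ is replaced by any $\delta\in[0,\mu]$. If $r=0$, we take $\delta=0$ and get $x_{t+1}(S)\le F_t(s)\le U_t(s)=U_{t+1}(s)$.

If $r\ge1$, we take $\delta=\max\{1,\iota r\}/d$. Then $\delta\le\mu$ by~\eqref{eq:cut}, and $\delta\le r$ because $\iota\le d$. To return to integer arguments, let $Z$ be a symmetric random variable with $|Z|\in\{\lfloor\delta\rfloor,\lceil\delta\rceil\}$ and $\E|Z|=\delta$. Then $|Z|\le r$, so $s+Z$ is an integer in $[0,\kappa]$. By the linearity of $F_t$ between integers and the inductive hypothesis,
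\begin{equation}
\label{eq:step}
x_{t+1}(S)\ \le\ \E F_t(s+Z)\ \le\ \E U_t(s+Z)\ \le\ \min\Bigl\{1,\ \frac s\kappa+e^{-t/\tau}\,\E\sqrt{r+Z}\Bigr\}.
\end{equation}
The last inequality holds because $\E Z=0$ and one of $s+Z$ and $\kappa-s-Z$ is distributed as $r+Z$.

It remains to bound $\E\sqrt{r+Z}$. We have $\E Z^2\ge\delta$ because $Z$ is an integer, and $\E Z^2\ge\delta^2$ by convexity. Using $r\le k$ and~\eqref{eq:par}, we get
\[
\frac{\E Z^2}{r^2}\ \ge\ \max\Bigl\{\frac1{dk^2},\frac{\iota^2}{d^2}\Bigr\}\ \ge\ \frac{12}\tau.
\]
Moreover, for $|z|\le1$,
\[
\sqrt{1+z}\ =\ 1+\frac z2-\frac{z^2}{2(1+\sqrt{1+z})^2}\ \le\ 1+\frac z2-\frac{z^2}{12}.
\]
Taking $z=Z/r$ gives $\E\sqrt{r+Z}\le(1-1/\tau)\sqrt r\le e^{-1/\tau}\sqrt r$. So the right side of~\eqref{eq:step} is at most $U_{t+1}(s)$, which completes the induction.
\end{proof}

\begin{theorem}
\label{thm:share}
Consider an ADCS in which all nodes run \Share{} together with an integer $k\ge\max\{2,\iota\}$, and $m\ge1$ nodes are marked. The value $y$ returned at any node satisfies the following.
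\begin{enumerate}
\item[(i)] Among $1,\frac12,\dots,\frac1k$, the unique number nearest to $y/m$ is $1/\min\{n,k\}$.
\item[(ii)] If $n\le k$, then $|ny-m|<1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
At a node $v$ we have $y/m=x_R(v)$, and Lemma~\ref{lem:main} gives $x_R(v)\le1/\kappa+k^{-5}$. The numbers $1,\frac12,\dots,\frac1k$ are more than $1/k^2$ apart. If $n>k$, then $y/m<1/k+1/(2k^2)$, so the nearest of them is $1/k$.

If $n\le k$, a node receives at most $\cT(n-1)<d$ values per block, so nobody resets. The total potential then changes only through rounding, which costs less than one unit per node and block. Hence $x_R(V)\ge1-nR/M=1-nk^{-5}$. Subtracting the upper bounds for the other $n-1$ nodes gives $x_R(v)\ge1/n-(2n-1)k^{-5}$. Therefore
\[
\Bigl|\frac ym-\frac1n\Bigr|\ <\ \frac2{k^4}\ \le\ \frac1{2k^2}.
\]
This proves (i), and multiplying by $nm\le k^2$ proves (ii).
\end{proof}

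\section{Discussion and Open Problems}

The supervisors are used only to supply a known amount of potential, which is why $\ell$ does not appear in our running time. The factor $n'$ comes from treating the messages one after another. We leave open whether some other algorithm attains~\eqref{eq:KM} throughout the range where $\cT=1$, $i_{\min}$ is known and $\ell n'>n^{1+2\epsilon}$. Observation~\ref{obs:KM} rules this out only for the algorithm of~\cite{KM}.

\end{document}
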